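# A short proof of the running time bounds for cluster-size constrained partitioning of the mean-field SBM

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the running time bounds of Avrachenkov and Mironov for partitioning the two-block mean-field Stochastic Block Model by random label swaps. Let the blocks have sizes $n_1$ and $n_2=\alpha n_1\ge n_1$, with $n=n_1+n_2$, and let the weights satisfy $p_1+p_2>2q$. Let a swap be accepted when it strictly lowers the energy, which is the dynamics that the original proof analyses. Then, from any start, the expected number of steps is at most $\pi^2n^2/12$ to reach a local minimum, and less than $(1+\alpha)n/\delta$ to label the first block all correctly or all wrongly up to a share $\delta$. For equal blocks this gives exact and almost exact recovery. The proof rests on one observation: if $h$ improving swaps can be made in a row, then at least $h^2$ improving swaps are available now. The original pseudocode uses a slightly different acceptance test. For that test we show that the bounds are false in general, and we prove them under equal expected degrees and an explicit gap condition.**

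## I. Introduction

Local search is one of the oldest tools for dividing a network into parts of prescribed sizes. Three lines of work are relevant here. The first consists of deterministic swap heuristics and goes back to Kernighan and Lin [2]. The second analyses randomized local search on random graphs with a planted bisection (see e.g. [3, 4, 5]). The third treats clustering as a dynamics for an Ising model, either without known labels [1] or with a few of them [6].

We revisit the main result of Avrachenkov and Mironov [1, Props. IV.2–IV.5], which bounds the running time of a swap algorithm on the mean-field Stochastic Block Model (SBM). We know of no earlier proof other than theirs.

The setting is as follows. A set $V$ of $n=n_1+n_2$ nodes carries symmetric weights $W(u,v)\ge0$. A *configuration* $\sigma\in\{-1,1\}^V$ has $n_1$ black nodes (label $1$) and $n_2$ white nodes (label $-1$). Its global and local energies are

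$$\varepsilon(\sigma)=-\sum_{\{u,v\}}W(u,v)\sigma(u)\sigma(v),\qquad \varepsilon(\sigma,v)=-\sigma(v)\sum_{u\ne v}W(u,v)\sigma(u). \tag{1}$$

A *swap* exchanges the labels of a black and a white node. It is *improving* if it strictly lowers $\varepsilon$. A configuration with no improving swap is a *local minimum*.

The proof in [1] first studies the energy parabola, using equality of the expected degrees to locate its vertex and its two minima. It then follows the algorithm down one side, adds up coupon collector waiting times, estimates the sum by an integral, and transfers the estimate to the other side.

We instead measure progress by the number of improving swaps that can still be made. This number decreases by definition, and its square bounds the number of improving swaps from below. So we need neither the position of the vertex, nor the direction in which the algorithm moves, nor equal degrees. The only property of the parabola that we use is its concavity.

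The quadratic form of the energy and the sum of inverse squares come from [1]. Adding waiting times over levels that are never revisited is Wegener's fitness level method [7, 8], and a differently defined height is used in this way in [9]. The main proof, that of Proposition IV.1, relies on none of these papers.

## II. Mean-field SBM

Let $V=V_1\sqcup V_2$, where $|V_1|=n_1\ge1$, $|V_2|=n_2$ and $\alpha=n_2/n_1\ge1$. In the *mean-field SBM* a pair of distinct nodes has weight $p_1$ inside $V_1$, weight $p_2$ inside $V_2$, and weight $q$ across the blocks. Throughout we assume

$$\gamma:=p_1+p_2-2q>0 .$$

Let $k=k(\sigma)\in\{0,\dots,n_1\}$ be the number of white nodes in $V_1$. It is also the number of black nodes in $V_2$. Hence, among the swaps,

- $k^2$ lead from $k$ to $k-1$;
- $(n_1-k)(n_2-k)$ lead from $k$ to $k+1$;
- the others stay inside a block and preserve $k$.

The labels sum to $m_1=n_1-2k$ on $V_1$ and to $m_2=2k-n_2$ on $V_2$. So the energy is a function of $k$ alone:

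$$\varepsilon(\sigma)=f(k):=-\tfrac12\left(p_1m_1^2+2qm_1m_2+p_2m_2^2\right)+\tfrac12(p_1n_1+p_2n_2). \tag{2}$$

The coefficient of $k^2$ is $-2\gamma$, so $f$ is strictly concave.

The target set is

$$B_\delta=\{\sigma:\ \min(k,\,n_1-k)\le\delta n_1\}.$$

This is the set that the proof of [1, Prop. IV.3] shows to be reached. For $\alpha=1$, its configurations mislabel at most $\delta n$ nodes, up to exchanging the two colours.

## III. Description of the algorithm

Consider a swap of $u$ and $v$, and put $s=\varepsilon(\sigma,u)+\varepsilon(\sigma,v)$. The edge $\{u,v\}$ contributes $W(u,v)$ to both local energies and is unaffected by the swap. The contribution of every other edge at $u$ or $v$ changes sign. As in [2], the energy therefore changes by

$$\Delta\varepsilon=-2s+4W(u,v). \tag{3}$$

> **Algorithm 1**
>
> Start from a configuration $\sigma$ and repeat the following step:
>
> 1. draw a black node $u$ and a white node $v$ uniformly at random;
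> 2. swap their labels if this is improving, that is, if $s>2W(u,v)$.

Two points of comparison with [1] need comment.

*The acceptance test.* The proof in [1] analyses a greedy dynamics in which the energy never increases and $k$ moves in one direction only. This is the behaviour of Algorithm 1. The pseudocode in [1] tests $s>0$, which omits the last term of (3). We treat that test in Section V.

*The clock.* Algorithm 1 draws each black–white pair with probability $1/N$, where $N=n_1n_2$. The computations in [1] use $N=n^2/2$. This corresponds to drawing two independent uniform nodes and wasting the step if their colours agree. Section IV covers both conventions, since it only uses $N\le n^2/2$.

## IV. Running time for mean-field SBM

Let $T$ be the number of steps until a local minimum is reached. Let $T_\delta$ be the number of steps after which the configuration lies in $B_\delta$ and stays there.

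**Proposition IV.1.** *Let $p_1+p_2>2q$. Then every local minimum lies in $B_0$. For Algorithm 1 with any initial configuration and any $\delta>0$,*

$$\mathrm ET\le\frac{\pi^2}{6}N\le\frac{\pi^2}{12}n^2,\qquad \mathrm ET_\delta<\frac{2N}{\delta n_1}\le\frac{1+\alpha}{\delta}\,n .$$

*Proof.* Define the *height* $h$ of a configuration as the largest number of improving swaps that can be made from it in a row. Every improving swap lowers the height, and the local minima are the configurations of height $0$.

Take a longest such sequence from a given configuration. The energy is a function of $k$ and strictly decreases, so no value of $k$ repeats. Since a swap changes $k$ by at most one, the values are

$$k,\,k-1,\dots,k-h\qquad\text{or}\qquad k,\,k+1,\dots,k+h .$$

This has two consequences.

(a) *At least $h^2$ swaps are improving.* Let $h\ge1$. In the first case $h\le k$, and all $k^2$ swaps leading to $k-1$ are improving, because one of them is. In the second case $h\le n_1-k\le n_2-k$, and all $(n_1-k)(n_2-k)$ swaps leading to $k+1$ are improving.

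(b) *We have $\min(k,n_1-k)\le h$.* By strict concavity, every $0<j<n_1$ has a neighbour $j\pm1$ with a smaller value of $f$, and some swap leads there. So local minima lie in $B_0$, and our sequence ends at $0$ or $n_1$.

By (a), each step taken at height $h\ge1$ leaves that height for good with probability at least $h^2/N$. The expected number of steps taken at height $h$ is thus at most $N/h^2$. Summing over $h\ge1$ gives $\mathrm ET\le\pi^2N/6$.

By (b), all configurations of height at most $\delta n_1$ lie in $B_\delta$. With $r=\lfloor\delta n_1\rfloor+1$ we obtain

$$\mathrm ET_\delta\le\sum_{h\ge r}\frac N{h^2}\le\sum_{h\ge r}\frac{2N}{h(h+1)}=\frac{2N}{r}<\frac{2N}{\delta n_1}.$$

Finally, $N\le n^2/2$ and $n/n_1=1+\alpha$. □

This contains Propositions IV.2 and IV.3 of [1], with their constants. Setting $\alpha=1$ gives Propositions IV.4 and IV.5 of [1]:

**Proposition IV.2.** *Let $\alpha=1$ and $p_1=p_2>q$. Then Algorithm 1 achieves exact recovery in at most $\pi^2n^2/12$ expected steps. For $\delta=o(1)$, it achieves almost exact recovery, with relative error at most $\delta$, in less than $2n/\delta$ expected steps.*

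In [1] a local energy is charged $O(\bar d)$ operations, where $\bar d$ is the average degree. With this accounting, the choice $\delta=1/\omega$ gives the complexity $O(n\bar d\omega)$ announced there, for $\omega\to\infty$ arbitrarily slowly. This completes the proof of the main result.

When $\alpha>1$, only the end $k=0$ is the correct partition. The remedy proposed in [1], with an informal argument, is to restart the algorithm. We make this rigorous under the standing assumption of [1] that the expected degrees are equal:

$$p_1+\alpha q=\alpha p_2+q. \tag{4}$$

Expanding (2) and using $p_1-q=\alpha(p_2-q)$ gives

$$f(k)=\mathrm{const}-2\gamma x^2,\qquad x:=k-k_*,\qquad k_*:=\frac{n_1n_2}{n}=\frac{\alpha n_1}{1+\alpha}. \tag{5}$$

Hence a swap leading to $k\pm1$ has $\Delta\varepsilon=-2\gamma(1\pm2x)$, and it is improving exactly when $\pm x>-1/2$.

**Proposition IV.3.** *Fix $\alpha\ge1$, assume (4) and $p_1+p_2>2q$, and let $\omega=\omega(n)\to\infty$. Put $M=\lfloor\omega^{1/4}\rfloor$. Make $M$ independent runs of Algorithm 1, each of $M^3n$ steps from a uniformly random configuration, and keep an output of lowest energy. This takes at most $\omega n$ steps and achieves almost exact recovery with probability tending to $1$.*

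*Proof.* Put $\delta=1/M$. By Proposition IV.1 and Markov's inequality, all runs end in $B_\delta$, except with probability at most $M\cdot(1+\alpha)/M^2\to0$. This settles the case $\alpha=1$.

Let $\alpha>1$, and take $n$ so large that $\delta<\min(1,\alpha-1)/(1+\alpha)$. The initial value of $k$ is hypergeometric, with mean $k_*$ and variance $n_1^2n_2^2/(n^2(n-1))\to\infty$. A standardized hypergeometric variable whose variance tends to infinity converges in law to the standard normal [10]. So each run starts with $x\le-1/2$ with probability $1/2+o(1)$, and with probability tending to $1$ some run does.

In such a run $k$ never increases. Since $k_*<(1-\delta)n_1$, if the run ends in $B_\delta$ then it ends with $k\le\delta n_1$. Its output then has

$$|x|\ge k_*-\delta n_1>n_1-k_*,$$

whereas outputs with $k\ge(1-\delta)n_1$ have $|x|\le n_1-k_*$. By (5), the output that we keep has $k\le\delta n_1$. □

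## V. The test $s>0$

We now consider the test printed in [1]. In this section we assume (4) and draw pairs as in Algorithm 1, so that $N=n_1n_2=nk_*$.

By (3) and (5), the test $s>0$ accepts a swap leading to $k\pm1$ exactly when $-2\gamma(1\pm2x)<4q$. This is equivalent to

$$\pm x>-w,\qquad w:=\frac12+\frac q\gamma=\frac{p_1+p_2}{2\gamma}.$$

Inside the window $|x|<w$, all swaps across the blocks are accepted. Outside it, exactly those which increase $|x|$ are accepted, as in Algorithm 1. So once $k$ is outside the window, it stays outside and evolves as in Section IV.

If the window is too wide, the bounds fail.

**Proposition V.1.** *Fix $\alpha\ge1$ and let $q=1/2$, $p_1=(1+\alpha/n)q$, $p_2=(1+1/n)q$, $\delta=1/n$. Then (4) and $p_1+p_2>2q$ hold. With the test $s>0$ and a uniformly random start, the expected time to hit $B_\delta$ is exponential in $n$.*

*Proof.* The two conditions are immediate. Here $w=n_1+1/2>|x|$, so all swaps across the blocks are accepted. Swaps inside a block have $s=2W(u,v)>0$ by (3), and are accepted too. The transition matrix is therefore symmetric, and the configuration is uniformly distributed at all times.

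The set $B_\delta=B_0$ has probability

$$\frac{1+\binom{n_2}{n_1}}{\binom n{n_1}}\le2\left(\frac{\alpha}{1+\alpha}\right)^{n_1}.$$

The probability of hitting it within $t$ steps is at most $t+1$ times this quantity. □

Thus the test $s>0$ requires an additional hypothesis. The following one suffices.

**Proposition V.2.** *Assume (4) and*

$$\frac{p_1+p_2-2q}{p_1+p_2}\ge\frac{n^{3/2}}{n_1n_2}. \tag{6}$$

*Then, with the test $s>0$, for any initial configuration and any $0<\delta<1/2$,*

$$\mathrm ET\le\frac{\pi^2}{12}n^2,\qquad \mathrm ET_\delta<\frac{1+\alpha}{\delta}\,n .$$

*Proof.* Let $\tau$ be the first time at which $|x|\ge w$. We bound it by a standard drift argument [11]. Condition (6) says that $4nw^2\le k_*^2$.

Inside the window, $k$ goes up with probability $U=(n_1-k)(n_2-k)/N$ and down with probability $D=k^2/N$. Since $0<4k_*\le n$,

$$N(U-D)=-nx,\qquad N(U+D)=2(k_*+x)^2-nx\ge2k_*^2-n|x| .$$

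As $|x|<w\le2w^2$, the expected increase of $x^2$ in one step is

$$2x(U-D)+U+D\ge\frac{2k_*^2-4nw^2}{N}\ge\frac{k_*^2}{N}=\frac{k_*}n .$$

For a start inside the window we have $x^2\le(w+1)^2\le9w^2\le9k_*^2/(4n)$ up to and including time $\tau$. Summing the expected increments up to time $\min(t,\tau)$ and letting $t\to\infty$ gives

$$\mathrm E\tau\le\frac{9k_*}4\le\frac{9n}{16}.$$

For a start outside the window, $\tau=0$.

Being a local minimum and belonging to $B_\delta$ depend only on $k$. So from time $\tau$ on we may apply Proposition IV.1, with $N\le n^2/4$:

$$\mathrm ET\le\frac{9n}{16}+\frac{\pi^2n^2}{24},\qquad \mathrm ET_\delta<\frac{9n}{16}+\frac{(1+\alpha)n}{2\delta}.$$

In each sum the first term is smaller than the second. □

Condition (6) holds for large $n$ whenever $\alpha$ and the ratios $p_1:p_2:q$ are fixed with $p_1+p_2>2q$, as in the regimes simulated in [1]. For $\alpha=1$ and $q<p_1=p_2=p\le1$, it reads $(p-q)/p\ge4/\sqrt n$. For large $n$ this follows from $n(p-q)^2/(p+q)\to\infty$, the condition for almost exact recovery in the SBM recalled in [1, Sec. II].

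## VI. Conclusion and Future Research

Measuring progress by the height has the following advantages:

- one argument gives all four running time bounds of [1] for the greedy dynamics, with their constants;
- it needs no analysis of the energy beyond concavity, and no assumption on the degrees;
- it holds for every initial configuration and every $\delta>0$.

The results have the following limitations:

- like the bounds in [1], they concern the mean-field model only;
- for the test $s>0$ some extra hypothesis is unavoidable, and we do not claim that (6) is sharp.

On the random SBM the energy is no longer a function of $k$. It would be interesting to know whether some substitute for the height gives a comparably short analysis there.
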